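\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof That Hubs 2-Approximate\\ Off-Chain Payment Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An off-chain payment network pays for the liquidity locked in its channels and for the blockchain records that reset them. Sali and Zohar proved that any such network can be replaced by a hub with at most twice the liquidity and, on every series of transactions, at most twice the resets. Their proof simulates the network inside the channels of the hub. We give a direct proof that follows one number per participant. As in their proof, the hub chooses how to split a channel's funds at a reset. Unlike theirs, our hub resets a channel only when a transaction forces it to. We also show that if channels are reset only when forced and always to an equal split, the factor 2 in liquidity must be replaced by 4.
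\end{abstract}

\section{Introduction}
Payment channels let the users of a cryptocurrency pay one another without recording each payment on the blockchain~\cite{PD}. A network of channels has two running costs: interest on the money locked in it, and a fee whenever a channel runs out and has to be reset. Both depend on the topology.

The main theorem of Sali and Zohar~\cite[Theorem~1]{SZ} says that no topology saves more than a factor of 2 over a hub. In this paper we derive it from one observation. Suppose that a participant's channel to the hub starts as a copy of its combined holdings in the original network. Then this channel cannot run out until one of that participant's original channels is reset.

{\vskip 2mm}\noindent{\bf Our Contributions:}
\begin{itemize}
\item We give a short, self-contained proof of the theorem, for every network, routing policy, choice of center and series of transactions (Theorem~\ref{thm:main}). It uses no auxiliary channels and no lemmas.
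\item The same proof gives a slightly stronger statement. The original hub chooses both when to reset a channel and how to split its funds. Ours chooses only the split.
\item We show that the theorem is false if neither choice is available. With only forced resets, all to an equal split, the best factor in liquidity is 4 (Theorem~\ref{thm:equal}). This result is not used in the main proof.
\end{itemize}

\subsection{Payment Networks Basics}
A channel holds a fixed sum, divided between its two ends, and a payment changes the division. If Alice pays Charlie one coin through Bob, then Bob gains a coin in his channel with Alice and loses a coin in his channel with Charlie. His total, which we call his \emph{wealth}, stays the same. This is the only property of routing that we use.

\subsection{Related work}
The proof in~\cite{SZ} is the only earlier proof of the bound on resets that we know. It divides each hub channel into imaginary channels, one for each original channel of the participant. Every transaction is replayed on the imaginary channels, round trips to the center are removed, and every reset is replayed as a partial reset in up to two hub channels. We take from that proof its liquidity allocation and its final count, in which each channel is charged to its two ends. We replace the simulation.

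Avarikioti, Wang and Wattenhofer~\cite[Theorem~15]{AWW} had earlier shown that a star needs at most twice the optimal capital to serve a given series of transactions. Chatterjee et al.~\cite[Corollary~3]{CKSSY} obtain this factor from a bound in terms of the diameter. Neither statement involves resets. Guasoni, Huberman and Shikhelman~\cite{GHS} study hubs and minimum-cost topologies in a model where the cost of a channel is determined by its payment flow. The random-walk model of a symmetric channel is due to Br\^anzei, Segal-Halevi and Zohar~\cite{BSZ}.

The invariance of wealth under forwarding is well known. It underlies the analysis of credit networks by Dandekar et al.~\cite{DGGP} and the linear program in~\cite[Section~3.1]{CKSSY}. Pickhardt~\cite{P} bases a theory of feasible payments on it, and notes that a node's wealth lies between zero and the total liquidity of its channels. Postponing an action until it is forced, and charging each resulting phase to an action of a competitor, are standard devices for online algorithms~\cite{ST,MMS}. Our contribution is to observe that these familiar ideas give the whole theorem.

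\section{The Model}
We use the model of~\cite{SZ}, with the treatment of resets made explicit.

\paragraph{Channels and Transactions}
A \emph{state} of a channel with liquidity $c$ is a pair of positive balances with sum $c$, one for each end. Sending $a$ coins across the channel moves $a$ from the sender's balance to the receiver's. This is \emph{feasible} if both balances stay positive. Equivalently, the balance of either one end stays in $(0,c)$.

\begin{definition}[Payment Network]
A payment network is a finite connected graph $G=(V,E)$, $|V|\ge2$, with a liquidity allocation $\omega:E\to\mathbb{R}_{>0}$. Its total liquidity is $W=\sum_{e\in E}\omega(e)$. A routing policy $\pi$ assigns a path to each pair of nodes. A transaction of $a$ coins from $u$ to $v$ sends $a$ coins across each channel of $\pi(u,v)$.
\end{definition}

\begin{definition}[Run]
A run on a series of transactions opens every channel in some state at step $0$, and handles the $t$-th transaction in step $t$. Each channel on which this transaction is infeasible is reset in that step, and such a reset is called \emph{forced}. Other channels may be reset too. A channel that is reset ends the step in any chosen state with the same liquidity. All remaining channels are changed only by the transaction.
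\end{definition}

Thus a reset settles the pending payment and reopens the channel. One may instead require resets to come before the payment, which must then be feasible. Theorem~\ref{thm:main} holds under this convention too, as we check after its proof. The freedom to choose the new state is also used in~\cite{SZ}, where a partial reset leaves a hub channel in a state computed from the original network.

\begin{definition}[Hub]
The hub $H$ centered at $v_0\in V$ has one channel $\{x,v_0\}$ for each $x\ne v_0$, called the \emph{spoke} of $x$. Its routing policy uses the unique path between each pair of nodes.
\end{definition}

The spoke of $x$ carries exactly the transactions in which $x$ is the payer or the payee.

\paragraph{The Maintenance Cost}
When transactions arrive according to a random demand process, let $RPS$ be the long-run number of resets per second:
\[
RPS=\limsup_{\tau\to\infty}\frac1\tau\,\mathrm{E}[\text{number of resets by time }\tau].
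\]
The maintenance cost is $\alpha W+\phi\cdot RPS$, where $\alpha$ is the interest rate and $\phi$ is the fee for a blockchain record.

\section{Every Hub Is a 2-Approximation}

\begin{theorem}\label{thm:main}
Let $G$ be a payment network with total liquidity $W$ and any routing policy, and let $H$ be the hub centered at any $v_0\in V$. Then $H$ has a liquidity allocation of total at most $2W$ with the following property. For every series of transactions and every run of $G$ on it, there is a run of $H$ on the same series that has, up to any step, at most twice as many resets. All resets in this run of $H$ are forced.
\end{theorem}

\begin{proof}
Let $d(x)=\sum_{e\ni x}\omega(e)$, and let the wealth $w_t(x)$ be the sum of $x$'s balances in $G$ after step $t$. Then
\begin{equation}\label{eq:range}
0<w_t(x)<d(x).
\end{equation}
Give the spoke of $x$ liquidity $d(x)$, and reset it only when forced. Whenever it is opened or reset, in a step $s$, set $x$'s balance on it to $w_s(x)$.

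Suppose that its next reset is in step $t$. Then $G$ resets a channel of $x$ in one of the steps $s+1,\dots,t$. Otherwise, since forwarded coins cancel, $x$'s wealth changes in these steps only by what $x$ pays or is paid, exactly as its balance on the spoke does. Transaction $t$ would then take that balance to $w_t(x)$, and by~\eqref{eq:range} it would force no reset.

These intervals of steps are disjoint. So the spoke of $x$ has at most as many resets, and exactly as much liquidity, as all of $x$'s channels in $G$ together. Summing over $x\ne v_0$ counts each channel of $G$ at most twice.
\end{proof}

\paragraph{The Timing of Resets}
If resets must precede the payment, reset the spoke to $x$'s wealth just before the payment, after $G$ has made its resets for that step. This value lies in $(0,d(x))$, and the payment takes it to $w_t(x)$. So the payment is feasible, the step ends in the same state as above, and the proof is unchanged.

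\begin{corollary}
For any transaction demands, any payment network $G$ and any way of resetting its channels, a hub with any center can be operated at no more than twice the maintenance cost of $G$, provided that it chooses the states to which it resets.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} applies to every realization of the demands up to every time $\tau$. Hence both $W$ and $RPS$ at most double.
\end{proof}

This is Corollary~2 of~\cite{SZ}. Like the original hub, ours computes its new states from the run of $G$ so far, and needs no further knowledge of future transactions.

\paragraph{Comparison With the Original Proof}
The imaginary balances of $x$ in~\cite{SZ} add up to $w_t(x)$, so the two proofs are related. That proof keeps a copy of every balance of $G$ inside the hub at all times. It therefore has to specify how each hop and each reset acts on the copies, and to argue that together they behave as legal channels. Here a spoke is an ordinary channel that copies one number at the start of each lifetime. After a reset in $G$, the spoke's balance and the wealth may disagree, and there is nothing to repair or verify: that reset has already paid for the current lifetime.

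\section{Resetting to an Equal Split}
For symmetric demands, \cite{SZ} analyzes channels that restart from an equal split. Say that a run follows the \emph{equal-split rule} if all its resets are forced, and each channel is equally split at step $0$ and at the end of every step in which it is reset. The next theorem shows that Theorem~\ref{thm:main} cannot be read with this rule imposed: take $n=4$ in part (b).

\begin{theorem}\label{thm:equal}
Suppose that both $G$ and the hub follow the equal-split rule.
\begin{enumerate}
\item[(a)] For every $G$ and every center, the hub has an allocation of total $4W$ or less with at most twice as many resets as $G$ on every series of transactions.
\item[(b)] For every $n\ge4$ there is a network $G$ on $n$ nodes with the following property. For every hub of total liquidity at most $(4-8/n)W$, some infinite series of unit transactions causes $n-2$ resets in $G$ and infinitely many in the hub.
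\end{enumerate}
\end{theorem}

\begin{proof}
(a) Give the spoke of $x$ liquidity $2d(x)$. Suppose that it is opened or reset in step $s$ and next reset in step $t$. If $G$ resets no channel of $x$ in steps $s+1,\dots,t$, then transaction $t$ takes $x$'s balance on the spoke to $d(x)+w_t(x)-w_s(x)$. By~\eqref{eq:range} this lies in $(0,2d(x))$, a contradiction. Now sum over $x$ as before.

(b) Put $m=n-1$ and $B=m(m-1)$. Let $G$ be the complete graph with direct routing and liquidity $2m$ on each channel. Then $W=nm^2$ and $(4-8/n)W=4mB$. So one of the $m$ spokes, say that of $x$, has liquidity $c\le4B$. Let $S$ denote the net amount that $x$ has paid so far.

First let $x$ make $B$ unit payments to one neighbor. In $G$, every $m$-th payment forces a reset. This gives $m-1=n-2$ resets, after which $S=B$ and all channels of $G$ are equally split. Each of the $m$ balances of $x$ can now move by up to $m-1$ in either direction without a reset. Using unit transactions between $x$ and its neighbors, we can therefore move $S$ back and forth between $0$ and $2B$ forever, with no further reset in $G$.

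Let $h=\lceil c/2\rceil$, so that $1\le h\le2B$. Let $A$ be the value of $S$ at the latest reset of the spoke, initially $0$. The spoke is reset exactly when $|S-A|$ reaches $h$. So after every step, $A$ is a multiple of $h$ and $|S-A|<h$. It follows that $A=0$ whenever $S=0$, and $A\ne0$ whenever $S=2B$. Every passage between these two values of $S$ therefore resets the spoke.
\end{proof}

\paragraph{Symmetric Demands}
Part (b) concerns adversarial series. Under symmetric Poisson demands with unit transactions and even integer liquidities, the factor 2 survives on average, even with the equal-split rule. A channel with liquidity $c$ and rate $\lambda$ in each direction performs a simple random walk, which takes $(c/2)^2$ moves on average to reach an end. It is thus reset at rate $8\lambda/c^2$~\cite{BSZ}. Let $\lambda_e$ be the rate on a channel $e$ of $G$, and $\lambda_x$ the rate on the spoke of $x$. Every payment of $x$ uses one of its channels in $G$, so $\lambda_x\le\sum_{e\ni x}\lambda_e$. Since $d(x)\ge\omega(e)$ for $e\ni x$,
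\[
\frac{8\lambda_x}{d(x)^2}\le\sum_{e\ni x}\frac{8\lambda_e}{\omega(e)^2}.
\]
Summing over $x\neq v_0$ shows that spokes of liquidity $d(x)$ at most double the rate of resets.

\section{Discussion and Future Work}
The hub theorem follows from two facts: forwarding does not change a participant's wealth, and a channel has two ends. Since the proof of Theorem~\ref{thm:main} never examines a route, it also applies when $G$ chooses routes according to its state, splits payments among several paths, or rebalances along cycles. Routing fees, which do change an intermediary's wealth, lie outside the model.

The hub of Theorem~\ref{thm:main} consults the run of $G$ at each reset and loses a factor of 2 in liquidity. The hub of Theorem~\ref{thm:equal}(a) uses only the numbers $d(x)$ and loses a factor of 4. We leave open the best factor when each spoke may use its own history, and nothing else, to choose its resets.

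\end{document}
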